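# Nested Max Value Ensembles Need a Tower of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-following combines several policies by acting, in each state, as the one whose value there is largest. Hussing, Kearns, Roth, Sengupta and Sorrell (2024) showed that a regression oracle suffices to compete with an approximate version of this rule, at a cost independent of the number of states. The result is again a policy, so one can try to improve on their guarantee by ensembling the ensembles. We determine how far this can go. With $K$ constituents and horizon $H$, the process stops after a number of rounds bounded independently of the state space. For $K\ge9$ and $H\ge14$, the worst-case number lies between towers of $H-13$ and $H+3$ twos topped by $K$. In our main example, nine policies in a two-action MDP can be combined to obtain return $1-\varepsilon$, yet every combination of less than tower depth has return at most $\varepsilon$. Both statements hold for approximate max-following. A variant shows that exact value functions for all of the shallower ensembles do not let any episodic learner compete with the deeper ones.

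## 1 Introduction

When an optimal policy is too hard to learn, a practical alternative is to combine policies that are already available. *Max-following* does this by comparing the values of the constituent policies at the current state and copying the best one. The MaxIteration algorithm of Hussing et al. (2024) competes with the worst approximate max-following policy. It makes $O(HK)$ calls to a regression oracle for the constituents' value functions, however large the state space is.

The same paper shows that this benchmark can be far from optimal. An obvious response is to add the output to the library of policies and run the algorithm again. Doing so with the whole library achieves nothing, because the exact max-following policy already dominates each constituent at every state. However, max-following is not associative. Combining two policies first, and the result with a third, can be much better than combining any subset of the three at once (Observation 4.3).

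Our goal is to understand the limit of this kind of improvement. We consider its most generous form: in each round, *every* list of available policies is combined, and all the results are kept. Policy iteration solves a horizon-$H$ problem in $H$ rounds, so one might expect this process to finish about as quickly. It does finish, even on infinite state spaces, but in the worst case each additional step of the horizon exponentiates the number of rounds.

### 1.1 Results

Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{i+1}(x)=2^{\mathrm{tow}_i(x)}$. Let $T^*(K,H)$ be the worst-case number of rounds after which no new policy appears. Our main result (Corollary 4.2) is that for all $K\ge9$ and $H\ge14$,
$$\mathrm{tow}_{H-13}(K)\;<\;T^*(K,H)\;\le\;\mathrm{tow}_{H+3}(K).$$
This determines the height of the tower up to an additive constant.

The lower bound (Theorem 3.1) holds for returns, and not only for the appearance of new policies. Returns lie in $[0,1]$, and the best one stays at most $\varepsilon$ for $\mathrm{tow}_{H-13}(K)$ rounds before eventually reaching $1-\varepsilon$. The example also tolerates slack $\beta=\Theta(\varepsilon/H)$ in every comparison, which is the scale used by Hussing et al. The delay holds for the most favorable use of this slack, and the eventual success holds for the least favorable.

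Finally, we extend the barrier to arbitrary learners (Theorem 4.4). Given any fixed budget of episodes and exact value functions for all ensembles up to the tower depth, a learner cannot guarantee return above $1/2+\varepsilon$, although a deeper ensemble obtains $1-\varepsilon$.

### 1.2 Related work

Max-following is known in control as *policy switching*, and its dominance over the constituents is due to Chang, Givan and Chong (2004). The closest process to ours is evolutionary policy iteration (Chang, Lee, Fu and Marcus, 2005), which applies policy switching to subsets of a population and relies on mutation to reach an optimal policy. Chang (2021) instead supplies improving actions from outside the population. We study an unlimited population with neither source of new actions. We know of no earlier upper bound for it that is independent of the state space, and of no earlier lower bound on its number of rounds.

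Cheng, Kolobov and Agarwal (2020) and Liu et al. (2023) learn from several policies using an additional step of lookahead. Golowich, Moitra and Rohatgi (2024) separate learning an *optimal* policy from regression, and Rohatgi and Foster (2025) study which oracles exploration requires. Our lower bounds concern the policies that max-following itself can reach.

The proof uses three familiar ingredients. The recursion in Lemma 3.4 has the shape of the Rieger–Nishimura ladder (Nishimura, 1960). Lemma 3.2 is the greedy coding bound of Gilbert (1952). Lemma 3.3 is a version of a known property of multiscale graphs, used for depth robustness by Erdős, Graham and Szemerédi (1975) and for ordering problems by Guruswami, Manokaran and Raghavendra (2008). We prove all three in the forms we need.

## 2 Preliminaries

We consider episodic MDPs with times $h=0,\dots,H-1$ and rewards in $[0,1]$. The value $V_h^\pi(s)$ is the expected reward that policy $\pi$ collects from state $s$ and time $h$ onward. The *return* of $\pi$ is its expected value at the start. We are given $K$ *constituent* policies. The following is Definition 2.3 of Hussing et al.

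**Definition 2.1 (Approximate max-following).** A policy $\pi$ is *$\beta$-approximate max-following* for $\sigma^1,\dots,\sigma^r$ if, for all $h$ and $s$, we have $\pi_h(s)=\sigma^i_h(s)$ for some $i$ with
$$V_h^{\sigma^i}(s)\ge\max_jV_h^{\sigma^j}(s)-\beta .$$

**Definition 2.2 (Nested ensembles).** A constituent is an *expression* of depth $0$. If $e_1,\dots,e_r$ are expressions, with $r\geq 1$ arbitrary, then $\mathsf{mf}(e_1,\dots,e_r)$ is an expression whose depth is one more than their largest depth.

A *$\beta$-execution* assigns a policy to each vertex of the expression tree. A leaf receives its constituent. Any other vertex receives a $\beta$-approximate max-following policy for the policies at its arguments. The result of the execution is the policy at the root.

The *exact execution* takes $\beta=0$ and resolves ties in favor of the earliest argument. We write $\pi_e$ for its result. This is what repeated calls to MaxIteration return when the oracle answers exactly, which is allowed at every accuracy level. Let $\Pi_t$ be the set of policies $\pi_e$ with $e$ of depth at most $t$, and let $\Pi_\infty=\bigcup_t\Pi_t$. Then $T^*(K,H)$ is the least $t$ such that $\Pi_t=\Pi_\infty$ for every horizon-$H$ MDP and every choice of $K$ constituents.

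Within an execution we identify vertices with their policies. The arguments of a policy are its *parents*. A policy *descends from* itself and from everything its parents descend from. Thus, at each state, a policy inherits the action of a parent whose value is within $\beta$ of the best parent's. In particular, it plays the action of some constituent from which it descends.

**Describing MDPs by formulas.** Our examples are acyclic networks of *nodes*. The only reward is $1$, paid once at a goal node. An action is written as a formula
$$c+\textstyle\sum_v c_v\,v,\qquad c,c_v\ge0,\quad c+\sum_vc_v\le1 .$$
It leads to the goal with probability $c$, to node $v$ with probability $c_v$, and otherwise to a sink.

The goal has height $1$. Any other node has height one more than the largest height it can lead to. We insert deterministic delay states, indexed by target node and time, so that a node of height $r$ is visited only at time $H-r$. We write $V^\pi(v)$ for the value of node $v$ at that time. It is obtained by substituting the values of $\pi$ into the formula that $\pi$ plays at $v$.

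For a set $B$ of constituents, the *flag* $f_B$ is a node with actions $1$ and $0$, where exactly the members of $B$ play $1$. For $\beta<1$, induction on depth shows that $V^\pi(f_B)$ is $1$ if $\pi$ descends from a member of $B$, and $0$ otherwise.

## 3 The tower lower bound

**Theorem 3.1.** *Let $K\ge9$, $H\ge14$ and $\varepsilon\in(0,1/2)$. There is a finite horizon-$H$ MDP with two actions, returns in $[0,1]$, and $K$ deterministic constituents such that the following hold for all $0\le\beta\le\varepsilon/(1000H)$.*

*(a) There is an expression all of whose $\beta$-executions have return at least $1-\varepsilon$.*

*(b) Every $\beta$-execution of every expression of depth at most $T=\mathrm{tow}_{H-13}(K)$ has return at most $\varepsilon$.*

The construction has three parts. First, three constituents generate a sequence of policies $X_1,X_2,\dots$, one for each layer of the MDP. Second, $X_j$ converts $N$ policies, each valuable at its own node of layer $j-1$, into $2^{\Omega(N)}$ such policies for layer $j$. This produces tower-many policies, but in few rounds. Third, we make high return depend on collecting most of the final nodes in roughly a prescribed order. Collecting them quickly violates that order, and the violations are recorded in actions that every descendant inherits.

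We need two combinatorial facts, proved in Appendix A.

**Lemma 3.2.** *For $n\ge4$, an $n$-element set has a family of at least $\max(3n/2,\,2^{n/4})$ subsets of size $\lfloor n/2\rfloor$ such that $|S'\setminus S|\ge|S'|/10$ for all distinct members $S,S'$.*

For $D\geq 1$, define a distribution $\nu$ on pairs $(u,v)$ of $D$-bit strings. Choose $\ell\in\{1,\dots,D\}$ uniformly, and give $u$ and $v$ a common uniform prefix of length $\ell-1$. Set $u_\ell=0$ and $v_\ell=1$, and choose all remaining bits independently and uniformly. Then $u<v$ lexicographically, and the average of the two marginals is uniform.

**Lemma 3.3.** *If $\lambda$ maps $\{0,1\}^D$ into a totally ordered set of size at most $e^{D/128}$, then $\Pr_\nu[\lambda(u)<\lambda(v)]\le5/8$.*

### 3.1 The MDP

The constituents are $X_1,X_2,X_3$, a set of $K-5$ *seeds*, and two further policies $\rho$ and $\omega$. Let $z$ be the flag of the set of all seeds, and let $f_\rho,f_\omega$ be the flags of $\rho$ and $\omega$. Put $L=H-4$ and $q=1-1/(4H)$.

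**Ladder.** There are nodes $x_0,\dots,x_L$. For $m<0$ we read $x_m$ as the constant $1$. Define formulas
$$o_0=0,\qquad o_1=1-q,\qquad o_m=q^2o_{m-2}+(1-q^2)x_{m-2}.$$
Node $x_m$ has the actions *on*, with formula $x_{m-3}$, and *off*, with formula $o_m$. A policy has *pattern $n$* if it plays off exactly at $x_{n-1},x_{n+1},x_{n+3},\dots$. For $n=1,2,3$, constituent $X_n$ has pattern $n$. The other constituents always play off.

**Layers.** Let $Y_0$ consist of the flags of the individual seeds, and call their actions $1$ and $0$ *exit* and *test*. For $1\le j\le L$, apply Lemma 3.2 to $Y_{j-1}$, and let $Y_j$ contain a node $y_S$ for each set $S$ in the resulting family.

Put $D=\lfloor\log_2|Y_L|\rfloor$. Choose $2^D$ nodes of $Y_L$, call them *targets*, and give them the additional names $y_u$ for $u\in\{0,1\}^D$.

**Remaining nodes.** There is a *guard* $g_{uv}$ for each pair in the support of $\nu$, a node $p$, and the start node $s_0$. The actions are given below. Constituents not listed in the last column play the second action.

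| Node | First action | Second action | First action played by |
|---|---|---|---|
| $y_S\in Y_j$, $j\ge1$ | *exit*: $0.002\,x_j+0.998\,z$ | *test*: $0.001+0.02\operatorname{avg}_{y\in S}y+0.004f_\rho$ | $X_1,X_2,X_3$ |
| $g_{uv}$ | *clean*: $0.005+0.01\,y_u$ | *dirty*: $0.01\,y_v+0.99f_\rho$ | $\rho$ |
| $p$ | *claim*: $0.1\varepsilon\operatorname{avg}_uy_u+(1-0.1\varepsilon)f_\omega$ | *wait*: $0.09\varepsilon f_\omega$ | $\rho$ |
| $s_0$ | *enter*: $p$ | *audit*: $\varepsilon\sum_{u,v}\nu(u,v)\,g_{uv}$ | $\omega$ |

Flags have height $2$, and $x_j$ has height at most $j+1$ for $j\ge1$. Hence the nodes of $Y_j$ have height $j+2$, and $s_0$ has height $L+4=H$.

**Sizes.** Let $N_j=|Y_j|$. Since $N_0\ge4K/9$, Lemma 3.2 gives $N_8\ge(3/2)^8N_0\ge8K$ and $N_9\ge2^{18}$. For $N\ge24$ we have $2^{N/4}\ge8\cdot2^{N/8}$, so $N_{8+i}\ge8\,\mathrm{tow}_i(K)$. Therefore $N_{L-1}\ge\max(8T,2^{18})$, and $D\ge N_{L-1}/4-1\ge128\ln N_{L-1}$. It follows that
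$$T+2\le e^{D/128}.\tag{1}$$

From now on, all policies belong to $\beta$-executions. Note that $\beta<0.0001\varepsilon$.

A policy *holds* a node $y\in Y_j$ if it plays exit there and descends from a seed. The formulas give
$$V^\pi(y)\ge0.998\ \text{ if $\pi$ holds $y$},\qquad V^\pi(y)\le0.025\ \text{ otherwise}.\tag{2}$$
Consequently, a policy holds every node that one of its parents holds.

### 3.2 Generating many policies

Define expressions $X_{n+3}=\mathsf{mf}(X_n,X_{n+1})$ for $n\ge1$.

**Lemma 3.4.** *For $1\le n\le L$, every execution of $X_n$ has pattern $n$. Its value is $1$ at $x_n$ and at most $1/4$ at each $x_m$ with $m>n$.*

*Proof.* We first show that a policy $\pi$ with pattern $n$ satisfies
$$V^\pi(x_m)=\begin{cases}1&\text{if }m\le n-2\text{ or }m=n,\\ 1-q^{n-1}&\text{otherwise.}\end{cases}\tag{3}$$
In the first case the policy plays on all the way to the goal. It follows by induction that $o_m$ evaluates to $1-q^m$ for $m\le n-1$. Thus $o_{n-1}$ and $x_{n-1}$ both have value $1-q^{n-1}$, and the recursion for $o_m$ gives this same value to $x_{n+1},x_{n+3},\dots$. The remaining nodes $x_{n+2},x_{n+4},\dots$ lead directly to $x_{n-1},x_{n+1},\dots$. This proves (3). Since $q^{n-1}\ge3/4$, the claims about values follow.

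Now suppose the two parents have patterns $n$ and $n+1$. At each $x_m$ with $m\le n+1$, one parent has value $1$, while any parent playing off has value at most $1/4$. So the child plays on. For $m\ge n+2$, the second parent is better by $q^{n-1}(1-q)\ge3/(16H)>\beta$, so the child copies it. The child therefore plays off exactly at $x_{n+2},x_{n+4},\dots$, which is pattern $n+3$. ∎

**Lemma 3.5.** *For each $0\le j\le L$ and $y\in Y_j$, there is an expression $E_y$ that contains a seed and contains neither $\rho$ nor $\omega$, such that every execution of it plays exit at $y$ and test at all other nodes of $Y_j\cup\dots\cup Y_L$.*

*Proof.* For $j=0$, use the seed whose flag is $y$. For $j\geq 1$ and $y_S\in Y_j$, let
$$G=\mathsf{mf}(E_y:\ y\in Y_{j-1}\setminus S),\qquad E_{y_S}=\mathsf{mf}(X_j,G).$$
An execution of $G$ holds every node of $Y_{j-1}\setminus S$. It plays test on $S$ and on all higher layers, because all its parents do. Also, $f_\rho$ has value $0$ under $G$, and $z$ has value $0$ under $X_j$. By (2) and Lemmas 3.2 and 3.4, the two parents of $E_{y_S}$ have the following values.

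| Node | $X_j$, playing exit | $G$, playing test |
|---|---|---|
| $y_S$ | $0.002$ | at most $0.001+0.02\cdot0.025=0.0015$ |
| $y_{S'}\in Y_j$, $S'\ne S$ | $0.002$ | at least $0.001+0.02\cdot0.1\cdot0.998>0.0029$ |
| any node of a higher layer | at most $0.0005$ | at least $0.001$ |

Each gap exceeds $\beta$. So the child plays exit in the first row and test in the other two. ∎

### 3.3 Collecting the targets

The next lemma says that descendants of $\rho$ can acquire a target only from a parent that already holds it.

**Lemma 3.6.** *If $\pi$ descends from $\rho$, then $V^\pi(y_u)\ge0.005$ for every target $y_u$. Moreover, every target held by $\pi$ is held by one of its parents.*

*Proof.* We use induction on depth. If $\pi$ plays test at $y_u$, as $\rho$ does, then its value is at least $0.001+0.004$ and it does not hold $y_u$.

Suppose $\pi$ plays exit. It has a parent that descends from $\rho$, whose value is at least $0.005$. So $\pi$ inherited exit from a parent with value at least $0.005-\beta>0.002$. That parent has value $1$ at $z$, and hence holds $y_u$. Then $\pi$ holds $y_u$ too, and (2) bounds its value. ∎

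Call a policy *tainted* if it descends from $\rho$ and plays dirty on a set of guards of $\nu$-measure at least $1/8$. For a descendant of $\rho$, dirty has value at least $0.99$. For any policy, clean has value at most $0.015$. Hence
$$\text{if a descendant of $\rho$ plays dirty at a guard, so do all of its own descendants.}\tag{4}$$
In particular, a policy with a tainted parent is tainted.

**Lemma 3.7.** *If $\pi$ has depth at most $T$, descends from $\rho$, and holds at least $7/8$ of the targets, then $\pi$ is tainted.*

*Proof.* Consider the policies in the expression tree of $\pi$ that descend from $\rho$. Let $\lambda(u)$ be the least depth of such a policy that holds $y_u$, or $\infty$ if there is none. This function takes at most $T+2$ values. By (1) and Lemma 3.3, $\Pr_\nu[\lambda(u)\ge\lambda(v)]\ge3/8$. At most $1/8$ of the strings have label $\infty$, so $\Pr_\nu[\lambda(v)=\infty]\le1/4$. Thus the pairs with
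$$\lambda(v)<\infty\quad\text{and}\quad\lambda(u)\ge\lambda(v)$$
have measure at least $1/8$.

Fix such a pair, and let $\sigma$ be a policy attaining $\lambda(v)$. By Lemma 3.6, some parent of $\sigma$ holds $y_v$. By minimality, that parent does not descend from $\rho$. It therefore plays dirty at $g_{uv}$, with value at least $0.00998$.

Any parent of $\sigma$ that plays clean at $g_{uv}$ descends from $\rho$ and has depth less than $\lambda(v)\le\lambda(u)$. So it does not hold $y_u$, and its value at $g_{uv}$ is at most $0.00525$. Hence $\sigma$ plays dirty at $g_{uv}$, and by (4) so does $\pi$. ∎

Call a policy a *winner* if it descends from $\omega$ and plays claim. A winner has value at least $1-0.1\varepsilon$ at $p$. Every other descendant of $\omega$ has value exactly $0.09\varepsilon$ there.

**Lemma 3.8.** *Every winner of depth at most $T$ is tainted and plays audit.*

*Proof.* We use induction on depth. No constituent is a winner. A winner $\pi$ has a parent that descends from $\omega$, so it inherits claim from a parent $\sigma$ with
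$$V^\sigma(p)\ge0.09\varepsilon-\beta\ge0.089\varepsilon .$$

We claim that $\sigma$ is tainted and plays audit. If $\sigma$ descends from $\omega$, then it is a winner and the induction hypothesis applies. Otherwise $\sigma$ plays audit, and the displayed inequality says that $\operatorname{avg}_uV^\sigma(y_u)\ge0.89$. Since $7/8+0.025/8<0.89$, it holds at least $7/8$ of the targets. It descends from $\rho$ because it plays claim. By Lemma 3.7, it is tainted.

It follows that $\pi$ is tainted, and that $V^\sigma(s_0)\ge0.99\varepsilon/8>0.12\varepsilon$. Any parent of $\pi$ that plays enter descends from $\omega$ and, by induction, is not a winner. Its value at $s_0$ is therefore $0.09\varepsilon$. So $\pi$ plays audit. ∎

*Proof of Theorem 3.1.* For (b), take a policy of depth at most $T$. If it plays audit, its return is at most $\varepsilon$. If it plays enter, it descends from $\omega$ and is not a winner by Lemma 3.8, so its return is $0.09\varepsilon$.

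For (a), list the strings in lexicographic order as $w_1<\dots<w_{2^D}$, and define
$$C_0=\rho,\qquad C_i=\mathsf{mf}(C_{i-1},E_{y_{w_i}}).$$
We show by induction that every execution of $C_i$ holds $y_{w_1},\dots,y_{w_i}$, plays clean at all guards, and plays claim. This is true for $i=0$.

For the inductive step, let $\gamma$ and $\tau$ be the two parents, in order. The child holds everything they hold. The policy $\tau$ descends from neither $\rho$ nor $\omega$, so it plays dirty and wait. The only target it holds is $y_{w_i}$. We compare the parents at the guards and at $p$.

- At $g_{uv}$ with $v\ne w_i$, the value of $\gamma$ is at least $0.005$ and that of $\tau$ is at most $0.00025$.
- At $g_{uv}$ with $v=w_i$, we have $u<w_i$, so $\gamma$ holds $y_u$. Its value is at least $0.0149$, and that of $\tau$ is at most $0.01$.
- At $p$, the value of $\gamma$ is at least $0.0005\varepsilon$ by Lemma 3.6, and that of $\tau$ is $0$.

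The child copies $\gamma$ in each case, which completes the induction.

Now consider $\mathsf{mf}(\omega,C_{2^D})$. The first parent has value $0.09\varepsilon$ at both $p$ and $s_0$. The second has value at least $0.0998\varepsilon$ at $p$. At $s_0$ it plays audit, with value at most $0.015\varepsilon$. So the result plays claim and enter. It descends from $\omega$, so its return is at least $1-0.1\varepsilon$. ∎

## 4 The nested max-following benchmark

We now show that Theorem 3.1 is close to the worst possible, and then consider learners that try to compete with $\Pi_\infty$ by other means.

**Theorem 4.1 (Finitely many nested ensembles).** *For any horizon-$H$ MDP, with any state and action spaces, and any $K\ge2$ constituents,*
$$|\Pi_\infty|\le\mathrm{tow}_{H+1}(24K^3).$$

The proof is in Appendix A. The sets $\Pi_t$ increase with $t$, and each determines the next, so they stabilize within $|\Pi_\infty|$ rounds. Since $24K^3\le\mathrm{tow}_2(K)$ for $K\ge9$, Theorems 3.1 and 4.1 give our main bound.

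**Corollary 4.2.** *For $K\ge9$ and $H\ge14$, we have $\mathrm{tow}_{H-13}(K)<T^*(K,H)\le\mathrm{tow}_{H+3}(K)$.*

Large gains from nesting also occur in very small MDPs.

**Observation 4.3.** *With three constituents, an ensemble of depth two can have return $1$ while every ensemble of depth at most one has return at most $\varepsilon$.*

Let constituents $a,b,c$ play, respectively,
$$\tfrac\varepsilon2+\tfrac\varepsilon2f_b+(1-\varepsilon)f_c,\qquad 0,\qquad \tfrac{3\varepsilon}4$$
at the start node. Their returns are $\varepsilon/2$, $0$ and $3\varepsilon/4$. A depth-one ensemble containing $c$ copies $c$ at the start, and one without $c$ has return at most $\varepsilon$. However, $\mathsf{mf}(a,b)$ keeps the action of $a$ and has return $\varepsilon$. So $\mathsf{mf}(\mathsf{mf}(a,b),c)$ also keeps that action, and has return $1$.

Hussing et al. observe that the value function of a max-following policy can leave the parametric class of its constituents. Our last result shows that unlearnable value functions can first appear after tower-many rounds, and that a learner cannot do without them.

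**Theorem 4.4 (Shallow value oracles do not suffice).** *Let $K,H,\varepsilon,T$ be as in Theorem 3.1, and let $n\ge1$. There is a finite family of horizon-$H$ MDPs with common states, three actions, and $K+1$ common constituents, with the following properties.*

*(a) For each expression $e$ of depth at most $T$, the policy $\pi_e$ and its value functions are the same in every member of the family.*

*(b) One fixed expression has return at least $1-\varepsilon$ in every member.*

*(c) Suppose a learner is given all the policies and value functions in (a), runs at most $n$ episodes, and outputs a policy. In some member, the expected return of that policy is at most $1/2+\varepsilon$.*

*Proof.* Modify the MDP of Section 3 as follows. Replace $\omega$ by two copies $\omega_0,\omega_1$, and let $f_\omega$ be the flag of this pair. Replace $s_0$ by $M\ge2n/\varepsilon$ equally likely start nodes $s_1,\dots,s_M$.

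The family is indexed by $b\in\{0,1\}^M$. At $s_i$ there are actions $0$, $1$ and audit. Constituent $\omega_a$ plays action $a$, and all other constituents play audit. Action $b_i$ has formula $p$, and action $1-b_i$ has the constant formula $0.09\varepsilon$. Elsewhere the third action duplicates the second.

(a) Away from the start nodes, nothing depends on $b$. From a start node at a time $h>0$ the goal is out of reach, so all values are zero.

At time $0$, consider a descendant of $\omega_0$ or $\omega_1$ that is not a winner. Both actions $0$ and $1$ give it value $0.09\varepsilon$ at $s_i$. So the proof of Lemma 3.8 applies at each $s_i$, with "enter" meaning either of these actions. Every policy of depth at most $T$ therefore either plays audit at $s_i$ or has value $0.09\varepsilon$ there. The value of audit does not depend on $b$. Induction on depth now shows that the values being compared, and hence the actions chosen, do not depend on $b$.

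(b) As in the proof of Theorem 3.1(a), the policy $\mathsf{mf}(\omega_a,C_{2^D})$ is a winner that plays action $a$ at every start node. Its value at $s_i$ is at least $1-0.1\varepsilon$ if $a=b_i$, and is $0.09\varepsilon$ otherwise. Combining these two policies gives a winner that plays $b_i$ at each $s_i$.

(c) Draw $b$ uniformly. By (a), conditional on everything the learner sees, the bits at unvisited start nodes remain uniform. At each such node the output plays $b_i$ with probability at most $1/2$, and any other action yields value at most $\varepsilon$. The expected return is therefore at most $n/M+1/2+\varepsilon/2\le1/2+\varepsilon$. This bound holds for at least one $b$. ∎

## 5 Conclusion

Reusing max-following policies as constituents can raise the return from nearly zero to nearly optimal. The number of useful rounds is bounded independently of the state space, but in the worst case it is a tower of height $H\pm O(1)$. The guarantee of MaxIteration therefore cannot be extended to the best nested ensemble, even with oracles for all ensembles of elementary depth.

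**Limitations and Future Work.** Our hard MDP has tower-many states. This is unavoidable, since there are at most $K^{H|\mathcal S|}$ ways to select constituents on a state space $\mathcal S$. We do not determine the number of rounds for $K\le8$. Theorem 3.1 allows any errors that keep each choice within $\beta$ of the best, but does not cover oracles with large errors on rarely visited states. Theorem 4.1 concerns exact executions with ties broken by argument order. It would be useful to identify conditions on the constituents under which a few rounds capture most of the available improvement.

## A Additional Proofs

**Proof of Lemma 3.2.** Let $k=\lfloor n/2\rfloor$. If $n\le21$, then $k\le10$, so we may take all $k$-subsets. Their number is at least $\binom n2\ge3n/2$ and at least $2^k\ge2^{n/4}$.

If $n\ge22$, choose $k$-subsets greedily. Each choice excludes only sets within Hamming distance $n/10$ of it. There are at most $2^{n/2}$ of these, because the binary entropy of $1/10$ is less than $1/2$. Since $\binom nk\ge2^n/(n+1)$, we obtain at least $2^{n/2}/(n+1)\ge2^{n/4}\ge3n/2$ sets. ∎

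**Proof of Lemma 3.3.** Condition on $\ell$ and the common prefix. Let $\Delta$ be the total variation distance between the conditional laws of $\lambda(u)$ and $\lambda(v)$. Replacing $v$ by an independent copy of $u$ shows that the conditional probability of $\lambda(u)<\lambda(v)$ is at most $1/2+\Delta$.

Let $U$ be uniform on $\{0,1\}^D$. Each of the two conditional laws is at distance $\Delta/2$ from their average. By Pinsker's inequality, the mutual information between $U_\ell$ and $\lambda(U)$, given this prefix, is at least $\Delta^2/2$ nats. The chain rule gives
$$\frac D2\,\mathbb E[\Delta^2]\le\sum_{\ell=1}^DI\big(U_\ell;\lambda(U)\mid U_1,\dots,U_{\ell-1}\big)=I(U;\lambda(U))\le\frac D{128}.$$
Hence $\mathbb E[\Delta]\le1/8$. ∎

**Proof of Theorem 4.1.** We use the standard fact that $M$ linear forms on $\mathbb R^d$ realize at most $(2M+1)^d$ sign patterns in $\{-,0,+\}^M$. Indeed, a new hyperplane splits only cells that it meets, each into at most three. So the maximum number $F$ of patterns satisfies $F(M,d)\le F(M-1,d)+2F(M-1,d-1)$, with $F(0,d)=F(M,0)=1$.

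For an expression $e$, let $\kappa_h^e(s)$ be the constituent reached by tracing the choices of the exact execution at $(h,s)$ down to a leaf. Write $V^e_h$ for the value function of $\pi_e$. It is determined by the *$h$-tail* $(\kappa^e_h,\dots,\kappa^e_{H-1})$. Let $W_h$ be the vector space spanned by the constant functions and the functions $e\mapsto V^e_h(s)$, over all states $s$.

Put $d_0=K$ and $d_{r+1}=2^{6d_r^3}$. We prove by backward induction that there are at most $2^{d_{H-h}}$ different $h$-tails and that $\dim W_h\le d_{H-h}$. For $h=H$, the tail is empty and all values are zero. Suppose the claim holds for $h+1$, and write $d=d_{H-h-1}\ge K$.

For a state $s$ and constituent $\pi^k$, define
$$Q_{s,k}(e)=\mathbb E\big[R(s,a)+V^e_{h+1}(s')\big],\qquad a\sim\pi^k_h(s),\quad s'\sim P(\cdot\mid s,a).$$
The space $W_{h+1}$ consists of functions on a finite set of tails, so it is closed under expectations. Thus $Q_{s,k}\in W_{h+1}$. Moreover,
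$$V_h^e(s)=\sum_k\mathbf 1[\kappa^e_h(s)=k]\;Q_{s,k}(e).\tag{5}$$

The *type* of $s$ is the list of signs of $Q_{s,k}(e)-Q_{s,k'}(e')$, over all constituents $k,k'$ and all $(h+1)$-tails of $e$ and $e'$. These are the signs of at most $K^24^d$ linear forms in the vector $(Q_{s,k})_k$, which lies in a space of dimension at most $Kd$. So the number $m$ of types satisfies
$$m\le(3K^24^d)^{Kd}\le2^{5d^3}.$$

If $s$ and $s'$ have the same type, then $\kappa^e_h(s)=\kappa^e_h(s')$ for every $e$. This follows by induction on the depth of $e$. Each argument selects the same constituent at both states. By (5), all comparisons between arguments then agree at the two states, including ties.

There are therefore at most $2^dK^m\le2^{d^2m}$ different $h$-tails. Also, at most $Km$ distinct indicator functions of $e$ occur in (5). Their products with a basis of $W_{h+1}$ span a space containing $W_h$, so $\dim W_h\le Kmd\le d^2m$. Since $d^2m\le2^{6d^3}$, the induction is complete.

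Finally, $24d_{r+1}^3=24\cdot2^{18d_r^3}\le2^{24d_r^3}$, so $d_H\le\mathrm{tow}_H(24K^3)$. A policy $\pi_e$ is determined by its $0$-tail, and hence $|\Pi_\infty|\le2^{d_H}\le\mathrm{tow}_{H+1}(24K^3)$. ∎
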